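# Chaining Regressions for Bootstrapping with Nonconvex Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based dynamic programming fits each value function to targets built from the previous fit. For optimal stopping and on-policy prediction, this is stable when the function class is convex. For nonconvex classes such as neural networks, existing guarantees at the usual regression rate either grow exponentially with the horizon or require the class to represent the algorithm's intermediate targets.

We remove both restrictions by replacing each regression with a short chain of regressions. The first link is the ordinary least-squares fit. Every later link is a least-squares fit over the same class, with a target that bootstraps on the frozen links before it. An average of $m$ links expands distances by at most $1+O(1/m)$, whatever the shape of the class.

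For optimal stopping with $K$ dates and $n$ paths, we prove a squared error of at most eight times the summed squared approximation errors, plus $\tilde O(K^2d/n)$, for any bounded classes of pseudo-dimension $d$. For discounted problems we recover, up to a constant, the approximation guarantee of linear temporal-difference learning, with a statistical error that is minimax optimal over finite classes. Averaging is necessary: the best worst-case amplification per step of a deterministic regression rule that combines $m$ functions is exactly $1+1/m$.

---

Many algorithms estimate values by regressing on targets that contain an earlier estimate. This is called *bootstrapping*. It underlies temporal-difference (TD) learning, fitted value iteration and regression methods for American options. In on-policy prediction and optimal stopping there is no distribution shift, and one-step bootstrapping with linear features is accurate whenever the features approximate the true value (Tsitsiklis and Van Roy 1997, 1999, 2001).

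These guarantees depend on the geometry of the function class. Projection onto a convex set never increases the distance to a point of that set, but projection onto a nonconvex set can double it. Tsitsiklis and Van Roy (1997) showed that nonlinear TD can diverge even on-policy. For optimal stopping, error bounds for general classes have constants that are exponential in the number of dates (Zanger 2013, 2020).

To our knowledge the following question has remained open. *Suppose that an arbitrary class approximates the true value functions, and that we can solve least-squares problems over it. Can we estimate those values at the usual regression rate, with polynomial dependence on the horizon?*

We show that we can, by averaging several fits. Their arrangement in a chain follows Schmitt, Shawe-Taylor and van Hasselt (2022), who stabilize off-policy TD by unrolling an estimator that bootstraps on itself into a chain of estimators that bootstrap on their predecessors. We use a similar arrangement inside a single regression. The resulting chain approximately satisfies the Pythagorean inequality of a convex projection, with a defect that vanishes as the chain grows. A length proportional to the horizon is sufficient, and we prove that it is also necessary among deterministic regression rules.

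## 1 Background

We index stages by the number $k=1,\dots,K$ of steps to go. Stage $k$ has a random transition $Z=(X,R,X')$ with state $X\sim\mu_k$, reward $R$ and next state $X'\sim\mu_{k-1}$. The *backup* of a function $v$ and the true values are

$$B_kv:=\Psi_k(Z,v(X')),\qquad V_k(x):=\mathbb E[B_kV_{k-1}\mid X=x].$$

Here $\Psi_k$ is known and is $\gamma$-Lipschitz in its second argument, with $0<\gamma\le1$. Prediction has $B_kv=R+\gamma v(X')$. Optimal stopping with payoffs $g_k\in[0,1]$ has $B_kv=\max\{g_{k-1}(X'),v(X')\}$ and $V_0=0$, so that $V_k$ is the continuation value. We normalize so that $|B_kV_{k-1}|\le1$.

For each stage we observe $n\ge16$ independent transitions. Samples of different stages may depend on each other arbitrarily, so they may all come from the same $n$ paths.

Each stage has a class $\mathcal F_k$ of functions with values in $[-1,1]$. Its approximation error is

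$$\alpha_k:=\inf_{f\in\mathcal F_k}\|f-V_k\|_{\mu_k},$$

where $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$. Let $N\ge2$ be such that, on any $2n$ states, each class is covered to uniform accuracy $1/n$ by at most $N$ of its members. For finite classes we can take their size. For classes of pseudo-dimension $d\ge1$ we can take $\log N=O(d\log n)$ (Anthony and Bartlett 1999, Theorem 12.2). We make the usual measurability assumptions and write $c$ for absolute constants.

The classes are accessed only through a routine $\mathrm{Fit}_k$. Given real targets at the $n$ sampled states, it returns a member of $\mathcal F_k$ whose mean squared error is within $\varepsilon\ge0$ of the infimum. *Fitted value iteration* is the recursion $\hat v_k=\mathrm{Fit}_k(B_k\hat v_{k-1})$.

Egloff (2005) analysed this recursion and that of Longstaff and Schwartz (2001) for convex classes. Zanger (2013, 2020) removed convexity at the usual rate in $n$, with exponential constants. Other analyses ask the class to approximate the backups of estimated functions, which is stronger than approximating $V_k$ (Munos and Szepesvári 2008; Laurière and Talbi 2025). Van der Laan and Kallus (2025) avoid that requirement by weighting the data so that the projected backup contracts. We address the separate failure of contraction that nonconvexity causes.

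Regression over the convex hull restores contraction, but in general slows the squared error from order $1/n$ to $1/\sqrt n$ (Tsybakov 2003). Policy search (Becker, Cheridito and Jentzen 2019; Bayer et al. 2021) and minimax estimation (Uehara, Huang and Jiang 2020) require other optimization routines. Guarantees for nonlinear TD methods typically concern stationary points (Maei et al. 2009) or networks close to their linearization (Cai et al. 2019).

Our tools come from model aggregation. Each link is a relaxed greedy step (Jones 1992) with a penalty, as in the greedy $Q$-aggregation of Dai, Rigollet and Zhang (2012). The same kind of penalty appears in negative correlation learning (Liu and Yao 1999), and our averaging weights are those of Lacoste-Julien, Schmidt and Bach (2012). Weak Pythagorean inequalities are also known. Audibert's (2007) star estimator satisfies one with constant $1/18$ (Liang, Rakhlin and Sridharan 2015). Exact $Q$-aggregation satisfies one by strong convexity (Lecué and Rigollet 2014), but may combine arbitrarily many functions. Bootstrapping needs a constant that tends to one. We obtain such a constant from few fits, determine its optimal dependence on the number of functions combined, and derive the consequences for value estimation.

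## 2 Chaining Least-Squares Fits

We seek a regression step that is almost non-expansive towards every member of the class, and that keeps the statistical complexity of the class.

Consider a target $y$ and a gain $\kappa>0$. Suppose that $v$ were an exact least-squares fit to a target containing its own residual:

$$v=\mathrm{Fit}\big(y+\kappa(y-v)\big).\tag{1}$$

Comparing $v$ with any $f\in\mathcal F$ would give $2(1+\kappa)\langle y-v,f-v\rangle\le\|f-v\|^2$, and hence

$$\|v-f\|\le\Big(1+\frac1{1+2\kappa}\Big)\|y-f\|.$$

A large gain would therefore give the first property. However, (1) need not have a solution. For $\mathcal F=\{-1,1\}$ and $y=0$, iterating it alternates between the two members forever.

We therefore unroll (1). The first link has zero gain. Each later link uses a slightly larger gain and the residual of a running average of its predecessors.

**Definition 1.** The *chain of length $m$* for a target $y$ starts from $v_0=0$ and computes, for $j=1,\dots,m$,

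$$f_j=\mathrm{Fit}\Big(y+\frac{j-1}{8}(y-v_{j-1})\Big),\qquad v_j=(1-\eta_j)v_{j-1}+\eta_jf_j,\qquad \eta_j=\frac4{j+3}.$$

Its output is $\hat v=\frac1W\sum_{j=1}^m j\,v_j$, where $W=m(m+1)/2$.

> **Algorithm 1: Chained fitted value iteration**
>
> **Input:** samples, initial function $\hat v_0$, number of stages $K$, chain length $m$.
>
> For $k=1,\dots,K$:
> 1. Evaluate $y=B_k\hat v_{k-1}$ on the transitions of stage $k$.
> 2. Let $\hat v_k$ be the output of the chain of length $m$ for $y$, using $\mathrm{Fit}_k$.
>
> **Return** $\hat v_1,\dots,\hat v_K$.

No link depends on itself or on a later link. The algorithm ends after exactly $Km$ fits.

By induction on $j$, the weight of $f_i$ in $v_j$ for $i\le j$ is

$$\frac{4i(i+1)(i+2)}{j(j+1)(j+2)(j+3)}\le\frac4{j+3}.$$

Since $\eta_1=1$, the output is a convex combination with small weights:

$$\hat v=\sum_{i=1}^mp_if_i,\qquad\sum_ip_i=1,\qquad0\le p_i\le\frac{4m}W\le\frac8m.\tag{2}$$

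## 3 Analysis

The analysis has three steps.

1. Section 3.1 proves that the chain acts as an approximate convex projection.
2. Section 3.2 treats sampling noise as inexactness of the fits and obtains an error recursion.
3. Sections 3.3 and 3.4 solve that recursion for finite and discounted horizons.

### 3.1 Viewing the Chain as a Projection

The projection $\hat v$ of $z$ onto a closed convex set satisfies $\|\hat v-f\|^2+\|\hat v-z\|^2\le\|f-z\|^2$ for every $f$ in the set. The chain satisfies a similar inequality. It has an additional term that controls the individual links, and this term will absorb the noise.

**Proposition 1.** *Let $z,f,f_1,\dots,f_m$ be any vectors in a real inner product space. Form $v_j$ and $\hat v$ from the $f_j$ as in Definition 1, and set*

$$z_j=z+\frac{j-1}8(z-v_{j-1}),\qquad\epsilon_j=\|f_j-z_j\|^2-\|f-z_j\|^2.$$

*Then*

$$\|\hat v-f\|^2+\frac12\|\hat v-z\|^2+\frac4W\sum_{j=1}^m\|f_j-z\|^2\le\Big(1+\frac{16}m\Big)\|f-z\|^2+\frac8W\sum_{j=1}^m\epsilon_j.\tag{3}$$

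*Proof.* For $1\le j\le m+1$, with $\eta_j=4/(j+3)$, define

$$J_j(h):=\frac{(j+3)^2}4\big\|(1-\eta_j)v_{j-1}+\eta_jh-z\big\|^2+4\|h-z\|^2.$$

The terms that depend on $h$ are $8\|h-z\|^2+2(j-1)\langle v_{j-1}-z,h-z\rangle$. Thus $J_j(h)-8\|h-z_j\|^2$ does not depend on $h$, and for $j\le m$,

$$\frac{(j+3)^2}4\|v_j-z\|^2+4\|f_j-z\|^2=J_j(f_j)=J_j(f)+8\epsilon_j.\tag{4}$$

The identity $\|(1-\eta)a+\eta b\|^2=(1-\eta)\|a\|^2+\eta\|b\|^2-\eta(1-\eta)\|a-b\|^2$ gives

$$J_j(f)=\frac{(j+3)(j-1)}4\|v_{j-1}-z\|^2-(j-1)\|v_{j-1}-f\|^2+(j+7)\|f-z\|^2.\tag{5}$$

Sum (4) over $j\le m$, add the inequality $0\le J_{m+1}(f)$, and substitute (5). The net coefficient of $\|v_j-z\|^2$ on the left is

$$\frac{(j+3)^2-(j+4)j}4=\frac{2j+9}4\ge\frac j2.$$

Since $\sum_{j=1}^{m+1}(j+7)=W+8(m+1)$, we obtain

$$\sum_{j=1}^mj\Big(\|v_j-f\|^2+\frac12\|v_j-z\|^2\Big)+4\sum_{j=1}^m\|f_j-z\|^2\le\big(W+8(m+1)\big)\|f-z\|^2+8\sum_{j=1}^m\epsilon_j.$$

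Divide by $W$ and apply Jensen's inequality to the first sum. ∎

When the chain is run on $z$ with exact fits, $\epsilon_j\le0$ for every $f\in\mathcal F$. No property of the class is needed.

### 3.2 Error Recursion

Let $\hat\mu_k$ be the empirical law of the transitions of stage $k$, with functions of a state evaluated at $X$. Let $\hat\mu'_k$ be the empirical law of the next states of stage $k+1$, and put $\hat\mu'_K=\mu_K$. The noise of the true backup is

$$\xi_k:=B_kV_{k-1}-V_k(X).$$

The only probabilistic fact we need concerns single members and pairs of members of the class. It follows from a uniform Bernstein inequality, as shown in the appendix.

**Lemma 1.** *Let $\beta\in(0,1)$ and $\delta^2=c\log(KN/\beta)/n$, with $c$ sufficiently large. With probability at least $1-\beta$, for all $1\le k\le K$, all $u,u'\in\mathcal F_k-V_k$ and both $\nu\in\{\mu_k,\hat\mu'_k\}$,*

$$|\langle\xi_k,u\rangle_{\hat\mu_k}|\le\delta(\|u\|_{\hat\mu_k}+\delta),\tag{6}$$

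$$|\langle u,u'\rangle_\nu-\langle u,u'\rangle_{\hat\mu_k}|\le\delta(\|u\|_{\hat\mu_k}+\delta).\tag{7}$$

We track the error both in the population and on the states where the next stage uses it:

$$E_k:=\max\big\{\|\hat v_k-V_k\|^2_{\mu_k},\ \|\hat v_k-V_k\|^2_{\hat\mu'_k}\big\}.$$

**Proposition 2.** *Let $m\ge64$. If (6) and (7) hold, then Algorithm 1 satisfies*

$$E_k\le\Big(1+\frac{36}m\Big)\gamma^2E_{k-1}+4\alpha_k^2+34m\delta^2+\frac{16\varepsilon}m.\tag{8}$$

*Proof.* Fix $k$ and $f\in\mathcal F_k$. Write $V=V_k$, $\xi=\xi_k$ and $\hat v=\hat v_k$. Unmarked norms and inner products refer to $\hat\mu_k$. Split the target as

$$y=z+\xi,\qquad z=V+e,\qquad e=B_k\hat v_{k-1}-B_kV_{k-1}.$$

The Lipschitz property holds on each sampled transition, so

$$\|e\|^2\le\gamma^2\|\hat v_{k-1}-V_{k-1}\|^2_{\hat\mu'_{k-1}}\le\gamma^2E_{k-1}.\tag{9}$$

This step is deterministic, which is why dependence between stages is harmless. Put $a=\|f-V\|$ and $S^2=\frac1m\sum_j\|f_j-V\|^2$. We apply Proposition 1 to $z$ and $f$.

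*Noise.* Link $j$ is fitted to $z_j+\frac{j+7}8\xi$. Comparing its loss with that of $f$ gives

$$\epsilon_j\le\varepsilon+\frac{j+7}4\langle\xi,f_j-f\rangle.$$

Apply (6) to $f_j-V$ and $f-V$, and use $2(m+7)/W\le8/m$. This yields

$$\frac8W\sum_j\epsilon_j\le\frac{16\varepsilon}m+8\delta(S+a+2\delta).$$

*Approximation.* Expanding the squares around $V$,

$$\begin{aligned}\|\hat v-f\|^2-\|f-z\|^2+\tfrac12\|\hat v-z\|^2&=\|\hat v-V\|^2-\|e\|^2-2\langle\hat v-z,f-V\rangle+\tfrac12\|\hat v-z\|^2\\&\ge\|\hat v-V\|^2-\|e\|^2-2a^2.\end{aligned}$$

We also have $\|f-z\|^2\le2\|e\|^2+2a^2$.

*Spread of the links.* Since $W\le m^2$ and $\|f_j-z\|^2\ge\frac12\|f_j-V\|^2-\|e\|^2$,

$$\frac4W\sum_j\|f_j-z\|^2\ge\frac2mS^2-\frac4m\|e\|^2.$$

Substituting these bounds in (3) gives

$$\|\hat v-V\|^2+\frac2mS^2\le\Big(1+\frac{36}m\Big)\|e\|^2+\Big(2+\frac{32}m\Big)a^2+8\delta(S+a+2\delta)+\frac{16\varepsilon}m.\tag{10}$$

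*Change of norm.* Let $u_i=f_i-V$ and $\nu\in\{\mu_k,\hat\mu'_k\}$. By (2) and (7),

$$\|\hat v-V\|_\nu^2-\|\hat v-V\|^2=\sum_{i,l}p_ip_l\big(\langle u_i,u_l\rangle_\nu-\langle u_i,u_l\rangle\big)\le\delta\sum_ip_i\|u_i\|+\delta^2\le8\delta S+\delta^2.$$

Add this to (10). Now use $16\delta S-2S^2/m\le32m\delta^2$, $8\delta a\le a^2/2+32\delta^2$ and $32/m\le1/2$ to get

$$E_k\le\Big(1+\frac{36}m\Big)\|e\|^2+3a^2+(32m+49)\delta^2+\frac{16\varepsilon}m.$$

Finally, (7) with $u=u'=f-V$ implies $a\le\|f-V\|_{\mu_k}+2\delta$. Hence $3a^2\le4\|f-V\|_{\mu_k}^2+48\delta^2$. Use (9) and $97\le2m$, and take the infimum over $f$. ∎

A longer chain reduces the expansion in (8) and increases the noise term. Choosing $m$ proportional to the horizon balances the two.

### 3.3 Finite Horizons

**Proposition 3.** *Run Algorithm 1 with $\hat v_0=V_0$ and $m=64K$. With probability at least $1-\beta$, for every $k\le K$,*

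$$\|\hat v_k-V_k\|_{\mu_k}^2\le8\sum_{l=1}^k\alpha_l^2+c\,\frac{K^2\log(KN/\beta)}n+\varepsilon.\tag{11}$$

*In optimal stopping, the rule that stops as soon as $g_k\ge\hat v_k$ has expected payoff within $\sum_{k=1}^K\|\hat v_k-V_k\|_{\mu_k}$ of the optimum.*

*Proof.* We have $E_0=0$ and $(1+36/m)^K\le e^{9/16}<2$. On the event of Lemma 1, unrolling (8) gives

$$E_k\le8\sum_{l\le k}\alpha_l^2+68Km\delta^2+\varepsilon/2,$$

which implies (11).

The second claim follows by a standard argument. Let $\Delta_k(x)$ be the regret of the rule from state $x$ with $k$ steps to go, so that $\Delta_0=0$. A wrong decision costs $|g_k-V_k|$, and it can occur only when $g_k$ lies between $V_k$ and $\hat v_k$. Therefore

$$\Delta_k(x)\le|\hat v_k(x)-V_k(x)|+\mathbb E[\Delta_{k-1}(X')\mid X=x].$$

Take expectations and sum over $k$. ∎

This answers the opening question. If the classes contain the true values and have pseudo-dimension $d$, then $\tilde O(K^2d/\tau^2)$ paths and $64K^2$ fits of tolerance $\tau^2/2$ estimate every $V_k$ to accuracy $\tau$.

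### 3.4 Discounted Horizons

Now let $\gamma<1$. Suppose that there is a single transition law with $X,X'\sim\mu$, a single class $\mathcal F$ and a single sample. Let $V$ satisfy $V(x)=\mathbb E[BV\mid X=x]$ and $|BV|\le1$.

**Proposition 4.** *Run Algorithm 1 with $\hat v_0=0$ and $m=\lceil64/(1-\gamma)\rceil$, reusing the sample at every stage. With probability at least $1-\beta$, for all $K\ge(\log n)/(1-\gamma)$,*

$$\|\hat v_K-V\|_\mu^2\le\frac4{1-\gamma}\inf_{f\in\mathcal F}\|f-V\|_\mu^2+c\,\frac{\log(N/\beta)}{(1-\gamma)^2n}+\varepsilon.\tag{12}$$

*Proof.* Take $V_k=V$ for all $k\ge0$, so that $E_0\le1$. Conditions (6) and (7) repeat from stage to stage, so Lemma 1 with two stages provides them for every $K$. Moreover,

$$(1+36/m)\gamma^2\le(2-\gamma)\gamma^2\le\gamma.$$

Writing $\alpha$ for the common approximation error, (8) gives

$$E_K\le\gamma^K+\frac{4\alpha^2+34m\delta^2+16\varepsilon/m}{1-\gamma}.$$

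The claim follows because $\gamma^K\le1/n$. ∎

For linear classes, the classical bound on the squared error of the TD fixed point is $\alpha^2/(1-\gamma^2)$ (Tsitsiklis and Van Roy 1999). The first term of (12) is within a factor of eight of that bound, for every class. On large state spaces a factor of order $1/(1-\gamma)$ is necessary even for linear classes (Mou, Pananjady and Wainwright 2023).

## 4 Diagnostic Problems

We use three small problems to examine the failure of ordinary fitted value iteration, the required length of the chain, and the statistical term in (12).

### 4.1 Two Constants

**Proposition 5.** *For every $K\ge2$ there is a stopping problem with $|\mathcal F_k|=2$ and $V_k\in\mathcal F_k$ that has the following property. For every $n\le4^K/11$, fitted value iteration with exact fits has $|\hat v_K-V_K|=1/2$ with probability at least $3/32$.*

*Proof.* Let $b=2-1/K$ and $s_k=b^{k-K}/2$. Each stage $k\ge1$ has one state, payoff $g_k=\frac12-s_k$ and class $\mathcal F_k=\{\frac12,\frac12-s_k\}$. The final payoff $g_0$ is a fair coin in $\{0,1\}$. Thus $V_k=\frac12$ for all $k\ge1$.

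By the Paley–Zygmund inequality and symmetry, the mean of $n$ fair coins is at most $\frac12-\frac1{4\sqrt n}$ with probability at least $3/32$. Since $b^{2(K-1)}>4^{K-1}/e>n$, we have $s_1/2<\frac1{4\sqrt n}$. On this event, therefore, $\hat v_1=\frac12-s_1$.

If $\hat v_{k-1}=\frac12-s_{k-1}$, then every target at stage $k$ equals $\frac12-s_{k-1}$. Its distances to the two members of $\mathcal F_k$ are $s_{k-1}$ and $(b-1)s_{k-1}$, so the fit is $\frac12-s_k$. By induction $\hat v_K=0$. ∎

By Proposition 3, Algorithm 1 solves this problem to any fixed accuracy and confidence with $O(K^2\log K)$ paths.

### 4.2 The Simplex

We next remove sampling noise and allow any way of combining $m$ functions.

**Definition 2.** An *$m$-member rule* is a deterministic map that receives the stage, the class and the joint law of state and target, and returns a convex combination of at most $m$ members of the class. *Value iteration with the rule* starts from $\hat v_0=V_0$ and applies the rule to the targets $B_k\hat v_{k-1}$.

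The chain, run with exact population fits and fixed tie-breaking, is such a rule.

**Proposition 6.** *Let $\rho=\gamma(1+1/m)$.*

*(a) For every $m$-member rule and every $K$, there is a prediction problem with $|\mathcal F_k|\le m+1$, $\alpha_1>0$ and $\alpha_2=\dots=\alpha_K=0$ on which*

$$\|\hat v_K-V_K\|_{\mu_K}\ge\rho^{K-1}\|\hat v_1-V_1\|_{\mu_1}=\rho^{K-1}\alpha_1.$$

*(b) For finite classes there is an $m$-member rule such that, whenever $V_k\in\mathcal F_k$,*

$$\|\hat v_k-V_k\|_{\mu_k}\le\rho\,\|\hat v_{k-1}-V_{k-1}\|_{\mu_{k-1}}.$$

*Proof.* (a) Every stage has states $\{0,\dots,m\}$ with the uniform law. Let $\psi_i=\mathbf 1_{\{i\}}-\frac1{m+1}$ and $s_k=s_1\rho^{k-1}$, with $s_1>0$ small enough that all $s_k\le1$. We construct the stages in order so that $d_k:=V_k-\hat v_k$ has mean zero, satisfies $|d_k|\le s_k$, and equals $s_k$ at some state $i_k$.

At stage 1 take $V_0=0$, reward $R=s_1\frac{m+1}m\psi_0(X)$, class $\mathcal F_1=\{0\}$ and $i_1=0$. The three properties hold, and $\alpha_1^2=\|d_1\|^2=s_1^2/m$.

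At stage $k\ge2$ take $\mathcal F_k=\{s_k\psi_0,\dots,s_k\psi_m\}$. Let $w$ be the rule's output when the target is identically zero, and let $i_k$ be an index that it does not use. Send state $i_k$ to $i_{k-1}$, and send every other state to a uniformly chosen state other than $i_{k-1}$. This preserves the uniform law. Give the reward $R=-\gamma\hat v_{k-1}(X')$.

The target $R+\gamma\hat v_{k-1}(X')$ is then identically zero, so $\hat v_k=w$. The true backup is $\gamma d_{k-1}(X')$, which is bounded by one. Its conditional mean is $\gamma s_{k-1}$ at $i_k$ and $-\gamma s_{k-1}/m$ elsewhere. Hence $V_k=s_k\psi_{i_k}\in\mathcal F_k$. If $q$ is the weight vector of $w$, then $d_k=s_k(\mathbf 1_{\{i_k\}}-q)$ with $q(i_k)=0$, and the three properties hold again.

Finally, the values of $d_K$ away from $i_K$ sum to $-s_K$. By Cauchy–Schwarz,

$$\|d_K\|^2\ge\frac{s_K^2+s_K^2/m}{m+1}=\frac{s_K^2}m=\rho^{2(K-1)}\alpha_1^2.$$

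(b) Let $y$ be the conditional mean of the target. Choose $f_1,\dots,f_m\in\mathcal F_k$ to minimize

$$\Big\|\sum_jh_j\Big\|^2+\sum_j\|h_j\|^2,\qquad h_j=f_j-y,$$

and return their average $\hat v_k$. Put $\bar h=\hat v_k-y$ and $h=V_k-y$. Replacing $f_j$ by $V_k$ changes the objective by $2\langle m\bar h+h,\,h-h_j\rangle$, which must be nonnegative. Averaging over $j$ gives $\langle m\bar h+h,\,h-\bar h\rangle\ge0$, that is,

$$m\|h-\bar h\|^2\le(m+1)\langle h,h-\bar h\rangle.$$

Thus $\|\hat v_k-V_k\|\le(1+1/m)\|y-V_k\|$. By Jensen's inequality, $\|y-V_k\|\le\gamma\|\hat v_{k-1}-V_{k-1}\|_{\mu_{k-1}}$. ∎

For $\gamma=1$, a rule with an approximation term as in (11) must therefore have $m=\Omega(K)$. Even a polynomial approximation factor requires $m=\Omega(K/\log K)$. The rule in (b) attains the exact constant by optimizing all its members jointly. The chain attains the same order with one fit per member.

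### 4.3 Absorbing States

The last problem is a standard hypercube construction.

**Proposition 7.** *For all $d,n\ge1$ and $\gamma<1$ there is a class $\mathcal F$ of size $2^d$ such that every estimator, on some discounted prediction problem with $V\in\mathcal F$, has*

$$\mathbb E\|\hat v-V\|_\mu^2\ge\frac1{256}\min\Big\{1,\frac d{(1-\gamma)^2n}\Big\}.$$

*Proof.* Take $d$ absorbing states with the uniform law. Put $s=\frac18\min\{1,\sqrt{d/n}/(1-\gamma)\}$ and $\theta=(1-\gamma)s$. For $\sigma\in\{-1,1\}^d$, let the reward in state $x$ be $\pm\frac12$ with mean $\theta\sigma_x$. Then $V=s\sigma$ and $|BV|\le1$. Let $\mathcal F=\{-s,s\}^d$.

Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $18n\theta^2/d\le18/64$. By Pinsker's inequality the total variation distance is at most $1/2$. For uniformly random $\sigma$, the sign of $\hat v(x)$ is therefore wrong with probability at least $1/4$ at each $x$. A wrong sign costs at least $s^2$, so the average risk is at least $s^2/4$. ∎

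Algorithm 1 does not depend on $\beta$, so (12) can be integrated to a bound in expectation. For finite classes that contain $V$, and exact fits, this bound matches Proposition 7 up to an absolute constant.

## 5 Conclusion

A short chain of least-squares fits makes bootstrapping stable for arbitrary bounded function classes, in optimal stopping and in on-policy prediction. The class only has to approximate the true values. The analysis gives three conclusions:

- With $K$ dates, $O(K^2)$ fits attain the usual regression rate with polynomial dependence on $K$. Ordinary fitted value iteration can require $\Omega(4^K)$ paths.
- With discounting, every class has the approximation guarantee of linear TD up to a constant, and the statistical error is minimax optimal over finite classes.
- The optimal worst-case amplification per stage of an $m$-member rule is $\gamma(1+1/m)$. It is below one exactly when $m>\gamma/(1-\gamma)$.

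Several questions remain. We have not shown that the factor $K^2$ in (11) is optimal. Proposition 6 does not cover randomized rules or methods that fit all stages jointly. Our guarantees count calls to a least-squares routine, so it would be useful to analyse chains whose links are trained concurrently by gradient descent.

## Appendix: Details on the Deviation Bounds

We use the following result of Maurer and Pontil (2009, Theorem 6). Let $\mathcal H$ be a class of $[0,1]$-valued functions that is covered, on any $2n$ points, to uniform accuracy $1/n$ by at most $M$ of its members. Draw $n\ge16$ independent points from a law $P$, and let $P_n$ be their empirical law. With probability at least $1-\beta'$, every $h\in\mathcal H$ satisfies

$$Ph-P_nh\le\sqrt{\frac{18\,\hat\sigma^2(h)L}n}+\frac{15L}{n-1},\qquad L=\log\frac{10M}{\beta'},$$

where $\hat\sigma^2(h)$ is the unbiased sample variance.

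*Proof of Lemma 1.* For each $k$, consider three classes indexed by $u,u'\in\mathcal F_k-V_k$:

- the products $\xi_ku$, on the transitions of stage $k$;
- the products $uu'$, on the states of stage $k$;
- the products $uu'$, on the next states of stage $k+1$, if $k<K$.

Each sample consists of $n$ independent points, and the last two have law $\mu_k$. The products in the first class have mean zero. Every factor is bounded by two. So, for each class and each choice of sign, the functions $(4\pm h)/8$ take values in $[0,1]$ and satisfy the covering condition with $M=N^2$. Their sample variance is at most a constant times $P_nh^2\le4P_nu^2$.

Apply the cited result with $\beta'=\beta/(6K)$. With probability at least $1-\beta$, all these products satisfy

$$|P_nh-Ph|\le\delta_1\big(\sqrt{P_nu^2}+\delta_1\big),\qquad\delta_1^2=\frac{c\log(KN/\beta)}n.$$

This gives (6), and (7) for $\nu=\mu_k$, for any $\delta\ge\delta_1$.

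Taking $u'=u$ in the second and third classes gives

$$\|u\|_{\mu_k}\le\|u\|_{\hat\mu_k}+\delta_1,\qquad\|u\|_{\hat\mu'_k}\le\|u\|_{\mu_k}+2\delta_1.$$

By the triangle inequality through $\mu_k$,

$$|\langle u,u'\rangle_{\hat\mu'_k}-\langle u,u'\rangle_{\hat\mu_k}|\le\delta_1\big(2\|u\|_{\hat\mu_k}+5\delta_1\big).$$

The lemma follows with $\delta=3\delta_1$. ∎
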